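# What Does CONCORD Estimate? False Edges in Pseudolikelihood-based Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** CONCORD is a convex pseudolikelihood method for learning large partial correlation networks. Its consistency theory fixes the diagonal of the precision matrix at an accurate preliminary estimate, whereas its algorithms optimize the diagonal together with the other entries. We determine what the joint procedure estimates. Its target is a positive definite matrix given by a Lyapunov equation and a Sinkhorn scaling. It has the true partial correlations if and only if the partial variances are constant on each connected component. On standardized data, the target has a false edge for *every* model whose graph is a tree with at least three nodes. On any graph, it is almost always complete on each component. For a class of bounded-degree trees of arbitrary size, false edges appear with high probability at every penalty level below a constant, once the sample size is of order $\log p$. We also give a hub network on 16 variables that no penalty level recovers. The asymmetric variant ACCORD is selection consistent on all these standardized trees.

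## 1 Introduction

Partial correlation networks are a standard summary of high-dimensional molecular data. An edge records an association that remains after adjusting for all other features, and corresponds to a nonzero entry of the precision matrix. With hundreds of thousands of features, inverting a matrix at every iteration is impractical, so pseudolikelihood methods are attractive. One of the best known is CONCORD [8]. It is convex, returns a symmetric estimate, needs only matrix products, and has been run at this scale [11, 14].

The consistency theorem for CONCORD, however, concerns a different procedure from the one that is run. The theorem holds the diagonal fixed [8, Theorem 2]. The algorithm standardizes the data and then optimizes all entries [8, Algorithm 2]. Lee et al. [13] noticed that the true precision matrix does not minimize the resulting population risk unless its diagonal is the identity. They responded with an asymmetric variant, ACCORD.

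That observation does not by itself make the CONCORD network wrong. A rescaled precision matrix would have the same graph and the same partial correlations, and in the simulations of [13] the two methods detect edges about equally well. We therefore ask: **which network does CONCORD estimate, and when is it the true one?**

We identify the target and characterize exactly when its partial correlations are correct. We then show that the usual standardization forces false edges in every tree model with three or more nodes, including the Gaussian Markov chain. The same happens if the logarithm in the loss is replaced by any smooth, decreasing, strictly convex barrier. The failure persists in finite samples and high dimensions, and in general it cannot be removed by tuning.

Section 2 reviews what is known. Section 3 describes the target, and Section 4 compares its graph with the true graph. Section 5 treats a single hub, and Section 6 concludes. All proofs are in the Supplementary Material.

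## 2 Challenges

Let $\Sigma\succ0$ be a $p\times p$ covariance matrix and $\Theta^*=\Sigma^{-1}$. The true graph $G$ joins $i\neq j$ when $\theta^*_{ij}\neq0$. A symmetric matrix $\Theta$ has a *false edge* $\{i,j\}$ if $\theta_{ij}\ne0=\theta^*_{ij}$. The model is *standardized* if $\Sigma$ has unit diagonal. We write $\Theta_D$ and $\Theta_X$ for the diagonal and off-diagonal parts of $\Theta$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

Given a sample covariance or correlation matrix $S$, a CONCORD estimate $\hat\Theta$ minimizes
$$
-\log\det\Theta_D+\tfrac12\operatorname{tr}(\Theta S\Theta)+\lambda\|\Theta_X\|_1 \tag{2.1}
$$
over symmetric matrices with positive diagonal. The optimality condition is
$$
\tfrac12(\hat\Theta S+S\hat\Theta)=\hat\Theta_D^{-1}-\lambda Z,\qquad Z\in\partial\|\hat\Theta_X\|_1 . \tag{2.2}
$$
Setting $S=\Sigma$ and $\lambda=0$ in (2.1) gives the population risk. We call its minimizer $\Theta^\circ=\Theta^\circ(\Sigma)$ the *target*. It solves
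$$
\Theta\Sigma+\Sigma\Theta=2W,\qquad W=\operatorname{diag}(w)=\Theta_D^{-1}. \tag{2.3}
$$
ACCORD drops the symmetry constraint, and its target is $\Omega^*=(\Theta^*_D)^{-1/2}\Theta^*$ [13, Theorem 3.1].

Equation (2.3) appears in [13], where a closed form is left open and preservation of sparsity is judged unlikely. To our knowledge, neither point has been settled since. Ali et al. [1] construct the preliminary diagonal estimate required by [8], so their theory also has a fixed diagonal. Roycraft and Rajaratnam [16] study existence and uniqueness of minimizers. Recent work on ACCORD concerns its computation [10]. The inconsistency examples of Heinävaara et al. [6] arise from the $\ell_1$ penalty, whereas the failure studied here is already present in the loss.

For fixed $W$, (2.3) is a Lyapunov equation, as in the graphical models of Varando and Hansen [18]. Boege et al. [2] show that a sparse drift in those models implies no conditional independences beyond those following from marginal independence. Our problem runs in the opposite direction, since the precision matrix is sparse and the drift is unknown.

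There are three further difficulties. The matrix $W$ depends on the solution. A statement about generic parameters says nothing about a given model. Finally, a wrong target does not rule out a correct graph at some intermediate penalty level.

## 3 The CONCORD Target

### 3.1 Closed form

Define the symmetric nonnegative matrix $M$ by $M_{ij}=2\int_0^\infty[(e^{-u\Sigma})_{ij}]^2\,du$.

**Theorem 3.1.** *Let $\Sigma\succ0$.*

(a) *There is a unique positive vector $w$ with $w_i(Mw)_i=1$ for all $i$. The population risk has the unique minimizer*
$$
\Theta^\circ=2\int_0^\infty e^{-u\Sigma}\operatorname{diag}(w)\,e^{-u\Sigma}\,du,\qquad \theta^\circ_{ii}=1/w_i .
$$

(b) *The map $\Sigma\mapsto\Theta^\circ$ is a real-analytic bijection of the positive definite cone.*

(c) *If $S\succ0$, then $\lambda_{\min}(S)\|\hat\Theta-\Theta^\circ\|_F\le\|S-\Sigma\|_{\rm op}\|\Theta^\circ\|_F+p\lambda$.*

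Thus $w$ is the scaling that makes $M$ doubly stochastic, in the sense of Sinkhorn [17]. By (c), if $p$ is fixed and $\lambda\to0$ as the sample size grows, every edge of $\Theta^\circ$ is selected with probability tending to one.

**Remark 3.1.** By (2.3), $N(0,\Sigma)$ is the stationary law of the diffusion $dX=-\Theta^\circ X\,du+(2W)^{1/2}dB$. CONCORD therefore estimates the coupling graph of a linear system in which node $i$ is held at temperature $w_i=1/\theta^\circ_{ii}$. The proofs below show how differences in temperature between neighbors produce false edges.

### 3.2 Partial correlations

For $\Theta\succ0$ let $P(\Theta)=\Theta_D^{-1/2}\Theta\Theta_D^{-1/2}$. The off-diagonal entries of $-P^*=-P(\Theta^*)$ are the true partial correlations. Those of $-P^\circ=-P(\Theta^\circ)$ are the ones CONCORD estimates.

**Theorem 3.2.** *For every $\Sigma\succ0$ we have $\det P^\circ\ge\det P^*$. The following are equivalent:*

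(i) $\det P^\circ=\det P^*$;

(ii) $P^\circ=P^*$;

(iii) *$\theta^*_{ii}$ is constant on each connected component of $G$;*

(iv) $\Theta^\circ=\Omega^*$.

If total dependence is measured by $-\log\det P$, CONCORD strictly understates it unless condition (iii) holds.

### 3.3 Dependence on units

True partial correlations do not change when the variables are rescaled, but $P^\circ$ does. Partition the indices into blocks $B_1,\dots,B_k$. Let $\Delta_\epsilon$ be diagonal with entries $\epsilon^{a-1}$ on $B_a$.

**Theorem 3.3.** *As $\epsilon\downarrow0$, the matrix $\Theta^\circ(\Delta_\epsilon\Sigma\Delta_\epsilon)\Delta_\epsilon$ converges to a block lower triangular matrix $L$. For $B=B_a$ and $U=B_1\cup\dots\cup B_{a-1}$,*
$$
L_{BB}=\Theta^\circ\big(\Sigma_{BB}-\Sigma_{BU}\Sigma_{UU}^{-1}\Sigma_{UB}\big),\qquad L_{BU}=-L_{BB}\Sigma_{BU}\Sigma_{UU}^{-1}.
$$
*If the blocks are singletons, $L$ is the Cholesky factor in $\Theta^*=L^TL$.*

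**Remark 3.2.** Variables recorded on a small scale are treated as unobserved when the larger ones are fitted. Consider a standardized chain $X_1-X_3-X_2$ and shrink $X_3$. The two true partial correlations are then estimated as zero in the limit. The absent one is estimated as $\operatorname{corr}(X_1,X_2)$, so the limiting network is the complement of the true one.

Theorem 3.3 is analogous to the convergence of Brenier's map to Knothe's triangular map under anisotropic scaling [3]. With singleton blocks, the limiting loss is that of [9].

## 4 Statistical Properties

Standardization removes the dependence on units. We now show that it does not remove the error.

### 4.1 False edges

A *leaf* is a node of degree one in $G$.

**Theorem 4.1.** *Let $\Sigma$ be standardized, and let $\ell,\ell'$ be distinct nonadjacent leaves with $\Sigma_{\ell\ell'}\neq0$. Then $\Theta^\circ$ has a false edge at $\ell$ or at $\ell'$. In particular, if $G$ is a tree and $p\ge3$, then all leaves but at most one receive a false edge.*

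*The same holds for every stationary point of $\sum_i\phi(\theta_{ii})+\frac12\operatorname{tr}(\Theta\Sigma\Theta)$ over symmetric matrices with positive diagonal, whenever $\phi$ is differentiable, decreasing and strictly convex on $(0,\infty)$.*

No parameter values are excepted. Strict convexity cannot be dropped: $\phi(x)=-x$ gives the D-trace loss [19], which is minimized by $\Theta^*$. So a loss of this form with such a barrier must give up symmetry, as ACCORD does, if it is to preserve the graph.

For branching trees we can say exactly which units give the right graph.

**Theorem 4.2.** *Let $\Sigma\succ0$ be arbitrary, and let $G$ be a tree with a node of degree at least three. Then $\Theta^\circ$ has no false edge if and only if $\theta^*_{11}=\dots=\theta^*_{pp}$.*

Now fix any graph $G$. The standardized models whose graph is contained in $G$ are parameterized by the entries of $P^*$ on the edges of $G$. These range over an open convex set.

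**Theorem 4.3.** *For Lebesgue-almost every such model, $\theta^\circ_{ij}\neq0$ whenever $i$ and $j$ lie in the same component of $G$. For the chain $\Sigma_{ij}=r^{|i-j|}$ on $\{0,\dots,k\}$ with fixed $k\ge2$,*
$$
\theta^\circ_{0k}=-2^{-k}r^{k+2}+O(r^{k+3})\qquad(r\downarrow0). \tag{4.1}
$$

Hence, with vanishing penalty, CONCORD is selection consistent for almost every standardized model on $G$ only if $G$ is a disjoint union of cliques.

### 4.2 Size of the error

By (4.1), false entries can be very small when correlations are weak. This may be why simulations have not exposed them. In general there is no such protection, and thresholding the estimate does not help.

**Theorem 4.4.** *Let $P_1$ and $P_2$ be any two $k\times k$ positive definite matrices with unit diagonal, and let $\epsilon>0$. There are a standardized model on $4k$ variables and a set $A$ of $k$ nodes such that $P^*_{AA}$ has the same zero pattern as $P_1$, and*
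$$
\|P^*_{AA}-P_1\|_\infty\le\epsilon,\qquad \|P^\circ_{AA}-P_2\|_\infty\le\epsilon .
$$

Thus any network on $A$ can be reported as any other. For example, a zero partial correlation can be reported as $0.99$. The construction uses pairs of nearly duplicate variables.

### 4.3 Edge selection in finite samples

For an edge $e=\{i,j\}$ of a standardized model, write $r_e=\Sigma_{ij}$. Fix $d\ge2$ and $0<r_0\le r_1<1$. Let $\mathcal T(d,r_0,r_1)$ be the class of standardized models, of any dimension, with the following properties:

- $G$ is a tree of maximum degree at most $d$, and $|r_e|\le r_1$ on every edge.
- Some two leaves are joined by a path of at least two edges, all with $|r_e|\ge r_0$.

**Theorem 4.5.** *There are constants $\lambda_*,\delta_*>0$, depending only on $(d,r_0,r_1)$, such that the following hold whenever $\Sigma\in\mathcal T(d,r_0,r_1)$ and $\|S-\Sigma\|_\infty\le\delta_*$.*

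(a) *For every $0\le\lambda\le\lambda_*$, every minimizer of (2.1) has a false edge.*

(b) *If some edge has $|r_e|\le\lambda_*/2$, then there is no $\lambda\ge0$ for which a minimizer of (2.1) has graph $G$.*

Suppose $S$ is formed from $n$ independent zero-mean observations whose coordinates are sub-Gaussian with parameter $\sigma$. By [15, Lemma 1], for $0<\delta<8(1+4\sigma^2)$,
$$
\Pr(\|S-\Sigma\|_\infty>\delta)\le4p^2\exp\{-n\delta^2/[128(1+4\sigma^2)^2]\}.
$$
So the conclusions hold with probability at least $1-4p^{-2}$ once $n\ge C\log p$, where $C=C(d,r_0,r_1,\sigma)$. They hold for all penalty levels at once, and hence for any data-driven choice. The sample correlation matrix is also covered, because normalizing turns an error $\delta<1$ into at most $2\delta/(1-\delta)$.

In particular, the usual choice $\lambda\asymp\sqrt{\log p/n}$ yields false edges as soon as $n/\log p$ exceeds a constant. Exact recovery requires every edge correlation to exceed a constant, however large $n$ is.

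**Remark 4.1.** These trees are easy for closely related methods, as verified in Section A.10. They satisfy the irrepresentability condition of ACCORD with $\alpha=1-r_1$. By [13, Theorem 4.3], ACCORD therefore recovers them from continuous sub-Gaussian data when $n\gtrsim\log p/\min_e r_e^2$. The population D-trace loss with the penalty of (2.1) also gives exactly $G$, for every $\lambda<\min_e|r_e|$.

## 5 Case Study: A Single Hub

The constant $\lambda_*$ that our proof yields is small, so Theorem 4.5(b) needs a weak edge. Near a hub, no edge needs to be weak.

**Theorem 5.1.** *Let $1/2\le r<1$, $0<s<r$ and $t=r^2/(1-r^2)$. Let $\Sigma$ be the standardized model on a star with $d$ spokes of correlation $r$ and one spoke of correlation $s$. Suppose that either*
$$
d>\frac{(1+r)(2+t/2)^2}{2(r-s)^2},\qquad\text{or}\qquad (r,s)=(0.7,\,0.5)\ \text{ and }\ d\ge14 .
$$
*Then there is $\delta>0$ such that, whenever $\|S-\Sigma\|_\infty\le\delta$, no $\lambda\ge0$ gives a minimizer of (2.1) whose graph is the star.*

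For $(r,s,d)=(0.7,0.5,14)$, the model has 16 variables and a hub of degree 15, the hub size used in the simulations of [13]. Its nonzero partial correlations are about $0.25$ and $0.15$. With probability tending to one, the entire CONCORD solution path misses the true graph.

The reason is that the hub has a large diagonal entry, and so a much lower temperature than its leaves. This difference creates edges between the leaves before the last spoke is selected.

## 6 Discussion

CONCORD with a jointly optimized diagonal converges to a well-defined positive definite matrix, but that matrix usually does not encode the partial correlation graph. This does not contradict the theorems of [1, 8], which fix the diagonal. It shows that fixing the diagonal changes the estimand, and that those theorems do not extend to the joint procedure. It also strengthens the case made for ACCORD in [13]: the symmetric loss gets the graph wrong, in addition to the scale of the entries.

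Two questions remain. We have not classified all pairs $(G,\Sigma)$ for which the target has no false edge. Our finite-sample results are also confined to trees, and their constants are not optimized.

---

# Supplementary Material

## A Proofs

For a symmetric matrix $\Theta$, put $Q=\Theta\Sigma$. Equation (2.3) says that
$$
Q_{ii}=w_i,\qquad Q_{ij}=-Q_{ji}\quad(i\neq j). \tag{A.1}
$$

We use two standard facts.

*Continuity of minimizers.* Let $F(x,\epsilon)$ be strictly convex in $x$ and smooth near $(x_0,0)$. Suppose $x_0$ minimizes $F(\cdot,0)$ with positive definite Hessian. By the implicit function theorem, the minimizer of $F(\cdot,\epsilon)$ tends to $x_0$ as $\epsilon\to0$. It is analytic in $\epsilon$ if $F$ is analytic.

*Tree models.* If $G$ is a tree and $k$ lies on the path from $i$ to $j$, the Markov property of $N(0,\Sigma)$ [12] gives $\Sigma_{ij}=\Sigma_{ik}\Sigma_{kj}/\Sigma_{kk}$. All entries of $\Sigma$ are nonzero. In the standardized case, with $t_e=r_e^2/(1-r_e^2)$,
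$$
\theta^*_e=-\frac{r_e}{1-r_e^2},\qquad\theta^*_{ii}=1+\sum_{e\ni i}t_e .
$$
For $i\ne j$ in a tree, $i'$ and $j'$ denote the neighbors of $i$ and $j$ on the path joining them.

### A.1 Proof of Theorem 3.1

The risk is strongly convex, and it tends to infinity at the boundary of its domain. So it has a unique minimizer, which is the only solution of (2.3) with positive diagonal. (Existence and uniqueness also follow from [16].)

For any $W\succ0$, the linear equation $\Theta\Sigma+\Sigma\Theta=2W$ has the unique solution $2\int_0^\infty e^{-u\Sigma}We^{-u\Sigma}du$, which is positive definite [7]. When $W=\operatorname{diag}(w)$, its diagonal is $Mw$. Hence positive solutions of $w_i(Mw)_i=1$ correspond exactly to solutions of (2.3). This proves (a).

Analyticity follows from the implicit function theorem. Given $\Theta\succ0$, equation (2.3) is also a Lyapunov equation in $\Sigma$. It has exactly one solution, and that solution is positive definite. This proves (b).

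The objective (2.1) is $\lambda_{\min}(S)$-strongly convex. At $\Theta^\circ$ it has a subgradient
$$
\tfrac12\{(S-\Sigma)\Theta^\circ+\Theta^\circ(S-\Sigma)\}+\lambda Z,\qquad\|Z\|_F\le p .
$$
Strong monotonicity of the subdifferential gives (c). ∎

By uniqueness, a block diagonal $\Sigma$ has a block diagonal target, made of the targets of its blocks.

### A.2 Proof of Theorem 3.2

By (A.1), $\Theta^\circ\Sigma=W+N$ with $N$ skew-symmetric. The matrix $W^{-1/2}NW^{-1/2}$ is also skew-symmetric, so its nonzero eigenvalues are imaginary and occur in conjugate pairs. Hence $\det(W+N)\ge\det W$, with equality only if $N=0$. This is the Ostrowski–Taussky inequality [5]. It follows that
$$
\det P^\circ=\det W\,\det(W+N)\,\det\Theta^*\ \ge\ \frac{\det\Theta^*}{\prod_i(\theta^\circ_{ii})^2}. \tag{A.2}
$$

By Cauchy–Schwarz, $(\theta^\circ_{ii})^2\le\theta^*_{ii}\,(\Theta^\circ\Sigma\Theta^\circ)_{ii}$. By (2.3), $\operatorname{tr}(\Theta^\circ\Sigma\Theta^\circ)=\operatorname{tr}(\Theta^\circ W)=p$. The arithmetic–geometric mean inequality now gives $\prod_i(\theta^\circ_{ii})^2\le\prod_i\theta^*_{ii}$. With (A.2), this proves $\det P^\circ\ge\det P^*$.

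If (i) holds, then $N=0$, so $\Theta^\circ=W\Theta^*$. Symmetry forces $w_i=w_j$ on every edge, and the diagonal gives $\theta^*_{ii}=w_i^{-2}$. This is (iii).

If (iii) holds, then $\Omega^*$ is symmetric and $\Omega^*\Sigma=(\Omega^*_D)^{-1}$. So $\Omega^*$ solves (2.3), which is (iv).

If (iv) holds, symmetry of $\Omega^*$ shows that on each component $\Theta^\circ$ is a positive multiple of $\Theta^*$. This gives (ii), which implies (i). ∎

### A.3 Proof of Theorem 3.3

Substitute $\Omega=\Theta\Delta_\epsilon$. Up to a constant, the risk for $\Delta_\epsilon\Sigma\Delta_\epsilon$ becomes
$$
-\log\det\Omega_D+\tfrac12\operatorname{tr}(\Omega\Sigma\Omega^T).
$$
Symmetry of $\Theta$ becomes $\omega_{ji}=\epsilon^{a-b}\omega_{ij}$ for $i\in B_a$, $j\in B_b$ and $a\ge b$.

Take as free variables the symmetric diagonal blocks of $\Omega$ and the blocks below them. The risk is smooth in these variables and $\epsilon$ jointly. It is strongly convex in the free variables, including at $\epsilon=0$. So the minimizer converges to the minimizer at $\epsilon=0$.

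At $\epsilon=0$, the matrix $\Omega$ is block lower triangular, and the risk separates over block rows. In block row $B$, minimizing over $\Omega_{BU}$ gives $\Omega_{BU}=-\Omega_{BB}\Sigma_{BU}\Sigma_{UU}^{-1}$. What remains is the CONCORD risk of $\Omega_{BB}$ for the Schur complement.

With singleton blocks, the rows of $L$ give the standardized residuals of successive regressions. Hence $L\Sigma L^T=I$. ∎

### A.4 Proof of Theorem 4.1

Let $\Theta$ be a stationary point for a general $\phi$. Then (A.1) holds with $w_i=-\phi'(\theta_{ii})$. This is a positive and strictly decreasing function of $\theta_{ii}$.

**Lemma A.1.** *Let $\ell$ be a leaf whose neighbor $v$ has degree at least two. If $\Theta$ has no false edge at $\ell$, then there is $c>0$ with $Q_{\ell j}=c\,\Sigma_{\ell j}$ for all $j\neq\ell$.*

*Proof.* Put $r=\Sigma_{\ell v}$ and $t=r^2/(1-r^2)$. Row $\ell$ of $\Theta^*\Sigma=I$ gives $r\neq0$, $\theta^*_{\ell\ell}=1+t$, $\theta^*_{\ell v}=-r/(1-r^2)$, and
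$$
\Sigma e_\ell=r\,\Sigma e_v+(1-r^2)e_\ell . \tag{A.3}
$$

The inverse of the correlation matrix $\Sigma_{-\ell,-\ell}$ is a Schur complement in $\Theta^*$. Its $(v,v)$ entry is $\theta^*_{vv}-t$, and its row $v$ has a nonzero off-diagonal entry. By Cauchy–Schwarz, that diagonal entry is therefore larger than one. So
$$
\theta^*_{vv}=1+t+g,\qquad g>0 .
$$
From $(\Sigma\Theta^*)_{vv}=1$ we then get $\sum_{j\ne\ell,v}\Sigma_{vj}\theta^*_{jv}=-g$.

Write $\theta_{\ell v}=m\,\theta^*_{\ell v}$. Row $\ell$ of $\Theta$ is supported on $\{\ell,v\}$. Using (A.3), we find
$$
\theta_{\ell\ell}=w_\ell+mt,\qquad Q_{\ell j}=c\,\Sigma_{\ell j}\quad(j\ne\ell),\qquad c:=w_\ell-m .
$$
It remains to show that $c>0$.

Multiplying (A.3) by row $j$ of $\Theta$ gives
$$
Q_{j\ell}=rQ_{jv}+(1-r^2)\theta_{j\ell}.
$$
For $j\ne\ell$, the left side equals $-c\,\Sigma_{\ell j}$ by (A.1). Taking $j=v$ gives $m=w_v+c$, and hence $w_\ell=w_v+2c$. Taking $j\notin\{\ell,v\}$ gives $Q_{vj}=-Q_{jv}=c\,\Sigma_{vj}$.

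We now know all of row $v$ of $Q$. Therefore
$$
\theta_{vv}=(Q\Theta^*)_{vv}=w_v(1+t+g)+ct-cg=w_v+mt+(w_v-c)g ,
$$
and so
$$
\theta_{vv}-\theta_{\ell\ell}=(w_v-c)g-2c .
$$
Suppose $c\le0$. Then the right side is positive, so $w_v<w_\ell$. This contradicts $w_\ell=w_v+2c$. ∎

Since $\Sigma_{\ell\ell'}\ne0$, the two leaves lie in the same component. Since they are nonadjacent, their neighbors have degree at least two. If neither had a false edge, Lemma A.1 would give constants $c,c'>0$ with
$$
Q_{\ell\ell'}+Q_{\ell'\ell}=(c+c')\Sigma_{\ell\ell'}\neq0 .
$$
This contradicts (A.1). In a tree with $p\ge3$, every pair of leaves satisfies the hypotheses. ∎

### A.5 Proof of Theorem 4.2

Sufficiency follows from Theorem 3.2. Conversely, suppose $\Theta^\circ$ has no false edge, and let $j\neq i$. For every $k$ equal or adjacent to $i$, we have $\Sigma_{kj}=\Sigma_{ki'}\Sigma_{i'j}/\Sigma_{i'i'}$. Hence
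$$
Q_{ij}/\Sigma_{ij}=Q_{ii'}/\Sigma_{ii'}=:q(i,i') .
$$
By (A.1), $q(i,i')=-q(j,j')$ for all $i\ne j$.

Let $v$ have degree at least three. For any three of its neighbors $a,b,c$,
$$
q(a,v)=-q(b,v)=q(c,v)=-q(a,v).
$$
So $q(b,v)=0$ for every neighbor $b$ of $v$.

Now let $(i,i')$ be an edge directed toward $v$. Choose a neighbor $b$ of $v$ that is off the path from $i$ to $v$. Then $q(i,i')=-q(b,v)=0$, and also $q(i',i)=-q(i,i')=0$. Thus $q$ vanishes identically, and $Q=W$. As in Section A.2, $\Theta^\circ=W\Theta^*$ forces $\theta^*_{ii}$ to be constant. ∎

### A.6 Proof of Theorem 4.3

We first prove (4.1), by a path expansion in the spirit of [2, 4]. Let $\mathcal R(V)$ be the solution $X$ of $X\Sigma+\Sigma X=2V$. Then $\mathcal R(I)=\Theta^*$ and $\mathcal R(W)=\Theta^\circ$.

For the chain, $E=I-\Theta^*$ is tridiagonal, with norm $O(r)$ and off-diagonal entries $r/(1-r^2)$. Working in an eigenbasis of $E$, we get for small $r$
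$$
\mathcal R(V)=\sum_{a,b\ge0}h_{ab}E^aVE^b,\qquad\text{where}\quad \sum_{a,b\ge0}h_{ab}x^ay^b=\frac{2(1-x)(1-y)}{2-x-y}.
$$
Setting $y=0$ or $x=0$ shows that $h_{k0}=h_{0k}=-2^{-k}$.

Let $V$ be diagonal. Then $(E^aVE^b)_{0k}$ vanishes when $a+b<k$. When $a+b=k$, it equals $V_{aa}\,r^k/(1-r^2)^k$. Therefore
$$
\mathcal R(V)_{0k}=r^k\sum_{a=0}^kh_{a,k-a}V_{aa}+O(r^{k+1}\|V\|_\infty). \tag{A.4}
$$
If $V_{ii}=0$, the terms with $a+b\le1$ have zero $(i,i)$ entry, so $\mathcal R(V)_{ii}=O(r^2\|V\|_\infty)$.

By analyticity, $W=I+O(r)$. Taking $V=W-w_iI$ in the last bound gives $1/w_i=w_i\theta^*_{ii}+O(r^3)$. Hence
$$
w_i=1-\tfrac12\deg(i)\,r^2+O(r^3).
$$
Now take
$$
V=W-(1-r^2)I=\tfrac12r^2(e_0e_0^T+e_ke_k^T)+O(r^3).
$$
Since $\theta^*_{0k}=0$, we have $\theta^\circ_{0k}=\mathcal R(V)_{0k}$. Then (A.4) gives (4.1).

For a general $G$, we reduce to a path, as in [2]. The entry $\theta^\circ_{ij}$ is a real-analytic function on the connected open parameter set. Choose a path in $G$ from $i$ to $j$. Consider the model that is the above chain on this path, with all other variables uncorrelated with it and with each other. This model lies in the parameter set, and its target is block diagonal.

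For small $r>0$ it has $\theta^\circ_{ij}\ne0$. This follows from (4.1) if the path has at least two edges, and from Theorem 3.2 if it has one. An analytic function that is not identically zero vanishes only on a null set. ∎

### A.7 Proof of Theorem 4.4

*Step 1: an unstandardized model.* Choose $\beta>0$ with $P_1-\beta P_2\succ0$, and let $R=(P_1-\beta P_2)^{1/2}$. Define
$$
\Sigma_0=\begin{pmatrix}P_1&R\\R&I\end{pmatrix}^{-1},
$$
and let $A$ index the first $k$ variables. The Schur complement of the identity block is $\beta P_2$. So $\Sigma_0\succ0$ and $(\Sigma_0)_{AA}=(\beta P_2)^{-1}$. By Theorem 3.2, the target of $(\Sigma_0)_{AA}$ normalizes to $P_2$.

Multiply the last $k$ variables by a small constant, and call the resulting covariance matrix $\Sigma_1$. Then $(\Sigma_1^{-1})_{AA}=P_1$. By Theorem 3.3, we can arrange that $P(\Theta^\circ(\Sigma_1))_{AA}$ is within $\epsilon/2$ of $P_2$.

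*Step 2: standardization by near-duplicates.* For small $\tau>0$, let $H=I-\tau(\Sigma_1)_D$ and
$$
\Sigma=\begin{pmatrix}H+\tau\Sigma_1&H-\tau\Sigma_1\\H-\tau\Sigma_1&H+\tau\Sigma_1\end{pmatrix}.
$$
This matrix has unit diagonal and is orthogonally similar to $2H\oplus2\tau\Sigma_1$. So it is a correlation matrix of size $4k$.

The upper left block of its inverse is $\frac14(H^{-1}+\tau^{-1}\Sigma_1^{-1})$. Since $H$ is diagonal, $P^*_{AA}$ has the zero pattern of $P_1$, and it tends to $P_1$ as $\tau\to0$.

By uniqueness, the target is invariant under swapping the two halves. It therefore has the form
$$
\frac12\begin{pmatrix}U+\tau^{-1/2}V&U-\tau^{-1/2}V\\U-\tau^{-1/2}V&U+\tau^{-1/2}V\end{pmatrix}
$$
with $U$ and $V$ symmetric. Up to a constant, the risk of such a matrix is
$$
-2\log\det(V+\sqrt\tau\,U)_D+\operatorname{tr}(UHU)+\operatorname{tr}(V\Sigma_1V).
$$
At $\tau=0$ this is minimized by $U=0$ and $V=\Theta^\circ(\Sigma_1)$, with positive definite Hessian. Apply continuity of minimizers in the parameter $\sqrt\tau$. The upper left block of $P^\circ$ tends to $P(\Theta^\circ(\Sigma_1))$, so a small enough $\tau$ completes the proof. ∎

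### A.8 Proof of Theorem 4.5

In this section, $\Sigma$ is a standardized tree model with maximum degree at most $d$ and $|r_e|\le r_1$. For a symmetric $\Theta$ with no false edge, write $\theta_e=m_e\theta^*_e$ on the edges. Then
$$
Q_{ii}=\theta_{ii}-\sum_{e\ni i}t_em_e,\qquad Q_{ij}=(Q_{ii}-m_{ii'})\,\Sigma_{ij}\quad(j\ne i). \tag{A.5}
$$
The first identity is immediate. For the second, note that $\Sigma_{i'j}=\Sigma_{ij}/r_{ii'}$, while $\Sigma_{kj}=r_{ik}\Sigma_{ij}$ for every other neighbor $k$ of $i$. Then use $1/(1-r_{ii'}^2)=1+t_{ii'}$.

Put $f(x)=1/x-x$, which is convex and strictly decreasing on $(0,\infty)$.

**Lemma A.2.** *Let $\lambda\ge0$, and let $\hat\Theta$ be a minimizer of (2.1) with no false edge. Put $w_i=1/\hat\theta_{ii}$, and $\bar w_e=(w_i+w_j)/2$ for $e=\{i,j\}$. If $\delta=\|S-\Sigma\|_\infty$ is small enough, then the following hold. The smallness threshold and all constants depend only on $(d,r_1)$.*

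(T1) $1/C\le w_i\le1+O(\delta)$.

(T2) *$|r_e|m_e=(|r_e|\bar w_e-\lambda)_++O(\delta)$. If $m_e\ne0$, then $\lambda\le|r_e|\bar w_e+O(\delta)$.*

(T3) $f(w_i)=\sum_{e\ni i}t_em_e+O(\delta)$.

(T4) *$|\Sigma_{ij}|\,|w_i-m_{ii'}+w_j-m_{jj'}|\le2\lambda+O(\delta)$ for $i\ne j$.*

*Proof.* Let $\mu=\max_i\sum_j|\hat\theta_{ij}|$ and $\eta=\mu\delta$. With $Q=\hat\Theta\Sigma$, we have $\|Q-\hat\Theta S\|_\infty\le\eta$. We first prove the statements with $\eta$ in place of $\delta$, and then bound $\mu$.

The diagonal of (2.2) gives $|Q_{ii}-w_i|\le\eta$. With (A.5), this is (T3). The off-diagonal part of (2.2) gives
$$
\left|\tfrac12\Sigma_{ij}(w_i-m_{ii'}+w_j-m_{jj'})+\lambda Z_{ij}\right|\le2\eta ,
$$
which implies (T4).

On an edge, $\hat\theta_e$ has the sign of $-r_em_e$. So $z_e=-\operatorname{sign}(r_e)Z_e$ is a subgradient of $|\cdot|$ at $m_e$. The last display then reads
$$
|r_e|m_e+\lambda z_e=|r_e|\bar w_e+\xi_e,\qquad|\xi_e|\le2\eta .
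$$
Thus $|r_e|m_e$ is the soft-thresholding of $|r_e|\bar w_e+\xi_e$ at level $\lambda$. Soft-thresholding is 1-Lipschitz, so (T2) follows.

Since $t_e/|r_e|\le1/(1-r_1^2)$, statement (T2) gives $t_em_e\ge-O(\eta)$. Then (T3) gives $f(w_i)\ge-O(\eta)$. As $f(x)\le1-x$ for $x\ge1$, we obtain $w_i\le1+O(\eta)$.

By (T2) again, $|r_em_e|\le1+O(\eta)$. With (A.5), this bounds every entry of $\hat\Theta$ by a constant times $1+\eta$. Each row has at most $d+1$ nonzero entries, so $\mu\le C'(1+\mu\delta)$.

For $\delta\le1/(2C')$, we conclude that $\mu\le2C'$. Hence $\eta=O(\delta)$ and $w_i\ge1/(2C')$. ∎

*Proof of (a).* Suppose a minimizer has no false edge, and put $\zeta=\lambda+\delta$. Constants may now also depend on $r_0$. We derive a contradiction for all small enough $\zeta$.

By (T2), $|r_e|m_e=|r_e|\bar w_e+O(\zeta)$ on every edge. So (T3) becomes
$$
f(w_i)=\sum_{e\ni i}t_e\bar w_e+O(\zeta). \tag{A.6}
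$$
Let $i_0,\dots,i_k$ be the given path between two leaves, with $k\ge2$, and put $y_a=w_{i_a}$. On the edges of this path, $m_e=\bar w_e+O(\zeta)$.

The sum in (A.6) for $i_1$ contains the single term for the leaf $i_0$. It also contains the term for $\{i_1,i_2\}$, and all its terms are positive. Hence
$$
f(y_1)-f(y_0)\ge r_0^2/C-O(\zeta).
$$
By (T1), all $w_i$ lie in $[1/C,2]$, where $f$ is decreasing and Lipschitz. The same argument applies at the other end of the path. So there is a constant $\gamma>0$ such that, for small $\zeta$,
$$
y_0-y_1\ge\gamma,\qquad y_k-y_{k-1}\ge\gamma . \tag{A.7}
$$

Now apply (T4) to the pair $(i_0,i_a)$ for $2\le a\le k$. Since $|\Sigma_{i_0i_a}|\ge r_0^a$, we get
$$
\big|(y_0-y_1)-(y_{a-1}-y_a)\big|=O(\zeta r_0^{-a}).
$$
Let $J=\lceil4/\gamma\rceil$. For small enough $\zeta$, it follows that $y_{a-1}-y_a\ge\gamma/2$ for all $1\le a\le\min(k,J)$.

If $k\le J$, the case $a=k$ contradicts (A.7). If $k>J$, then $y_J\le2-J\gamma/2\le0$, which contradicts (T1). All smallness requirements depend only on $(d,r_0,r_1)$. This proves (a).

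*Proof of (b).* Suppose a minimizer has graph $G$. By (a), $\lambda>\lambda_*$. Applying (T1) and (T2) to the weak edge gives $\lambda\le\lambda_*/2+O(\delta)$. After decreasing $\delta_*$ if necessary, this is a contradiction. ∎

### A.9 Proof of Theorem 5.1

Suppose the claim fails. Then there are matrices $S\to\Sigma$, with corresponding penalties, whose estimates have the star as their graph. By (T1) and (T2), the associated $w$, $m$ and $\lambda$ are bounded. Pass to a convergent subsequence.

In the limit, (T1)–(T4) hold without error terms. Moreover, $m_e=\bar w_e-\lambda/r_e\ge0$ on every edge.

Let $w_0$ be the value at the hub. At a leaf with correlation $r$, the value $w_i$ solves
$$
f(w_i)=t\{(w_0+w_i)/2-\lambda/r\}.
$$
The left side is decreasing in $w_i$ and the right side is increasing. So these $d$ leaves share a common value $w_1$, and their edges share a common value $m$. We have
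$$
2m=w_0+w_1-2\lambda/r,\qquad f(w_1)=tm,\qquad f(w_0)\ge d\,t\,m . \tag{A.8}
$$
Convexity gives $f(x)\ge2(1-x)$, so $w_1\ge1-tm/2$.

The spoke with correlation $s$ gives $\lambda\le s(w_0+1)/2$. Substituting this in (A.8),
$$
(2+t/2)\,m\ge(1-s/r)(1+w_0). \tag{A.9}
$$
Applying (T4) to two leaves with correlation $r$ gives $\lambda\ge r^2(w_1-m)$. Substituting this in (A.8),
$$
w_0\ge(2r-1)w_1+2(1-r)m . \tag{A.10}
$$

Since $r\ge1/2$, (A.10) gives $w_0\ge2(1-r)m$. With (A.8) and (A.9),
$$
1\ge w_0f(w_0)\ge2(1-r)\,d\,t\,m^2\ge\frac{2d(r-s)^2}{(1+r)(2+t/2)^2}.
$$
This contradicts the first alternative in the theorem.

For $(r,s)=(0.7,0.5)$, we have $t=49/51\in(0.96,1)$. Then (A.10) gives
$$
w_0\ge0.4(1-tm/2)+0.6m\ge0.4 .
$$
Next, (A.9) gives $m\ge(2/7)(1.4)/2.5=0.16$. For $d\ge14$,
$$
2.1=f(0.4)\ge f(w_0)\ge14\cdot0.96\cdot0.16>2.15 ,
$$
which is again a contradiction. ∎

### A.10 Verification of Remark 4.1

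The Hessian of the ACCORD risk at $\Omega^*$ is block diagonal over the rows of $\Omega$. Its $i$th block is $\Gamma=\Sigma+e_ie_i^T/\theta^*_{ii}$. Let $A$ consist of $i$ and its neighbors.

For $j\notin A$, the tree factorization gives $\Gamma_{jA}=\Sigma_{ji'}\Gamma_{i'A}$. Hence
$$
\|\Gamma_{jA}\Gamma_{AA}^{-1}\|_1=|\Sigma_{ji'}|\le r_1 .
$$
This is Assumption 4.1 of [13] with $\alpha=1-r_1$.

The row sums of $|\Theta^*|$ are bounded in terms of $(d,r_1)$, and $\theta^*_{ii}\ge1$. So the remaining model constants in [13, Theorem 4.3] are bounded in terms of $(d,r_1)$. The smallest nonzero entry of $\Omega^*$, in absolute value, is at least a constant times $\min_e|r_e|$.

For the D-trace loss with $\lambda<\min_e|r_e|$, take $m_e=1-\lambda/|r_e|$ and choose the diagonal so that $Q_{ii}=1$. By (A.5), $Q_{ij}=\lambda\Sigma_{ij}/|r_{ii'}|$ for $j\ne i$. This equals $-\lambda\operatorname{sign}(\theta_{ij})$ on the edges, and has absolute value at most $\lambda$ elsewhere. These are the optimality conditions, so the unique minimizer has graph $G$. ∎
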